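# The Price of Outdated Local Updates in Asynchronous Federated Learning: Logarithmic Over TDMA, Square-Root Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of outdated local updates in asynchronous federated learning (FL) when the devices hold different convex losses and only the smoothness of the global loss is known. The cost is measured by the largest step size that never makes training diverge. Let $d$ be the maximum staleness, and let $\rho$ be the largest number of uploads that one device makes while an update of another device is pending. Compared with synchronous training, the step size has to shrink by the factor $\sqrt{\rho}\,\log(2d/\rho)$. Our upper and lower bounds agree up to a polylogarithm of $\rho$ alone. Time-division multiple access (TDMA) has $\rho=1$, so its price is $\Theta(\log d)$, whereas existing analyses pay a factor $d$. Without a fairness rule, the same staleness costs $\sqrt d$ up to logarithms, already with $O(\log d)$ devices. Four devices are enough to rule out every delay-independent step size. For TDMA we also derive a convergence rate under data heterogeneity and gradient noise that holds for every intentional delay.

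## I. Introduction

Federated learning (FL) trains a shared model on data that stay on edge devices [1]. In a wireless network the devices take turns on one channel, and waiting for all of them before each model update wastes time. Asynchronous FL lets some devices compute while others transmit. In exchange, the server applies updates computed from outdated models.

Song and Hong [2] asked how the multiple-access protocol affects this exchange. They showed that TDMA with $G$ groups produces staleness $G-1$, stated a rate $O(G^2/\sqrt K)$ after $K$ rounds, and introduced an intentional delay that makes the staleness as small as possible. A distinctive feature of their model is that smoothness is assumed only for the global loss.

Staleness is well understood when all devices sample one $L$-smooth objective. A constant delay $d$ allows steps of order $1/(Ld)$ [3], [4]. Steps of order $1/(L\sqrt{bd})$ suffice when at most $b$ updates are pending [5], and delay-adaptive steps remove the maximum delay [5], [6]. Recently, even a constant step of order $1/(Lb)$ was shown to suffice under arbitrary delays [7]. Sparsity combined with random sampling also allows large delays [8], [9].

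Less is known when the losses differ and a protocol fixes the order of the uploads. This setting goes back to [10]. The sharpest general condition we know is of order $1/(L_{\max}\sqrt{bd})$ [11], where $L_{\max}$ is the largest local smoothness constant. Other methods change the update rule, through gradient tables [12] or device-dependent steps [13]. Under TDMA, $b$ is of order $d$ and $L_{\max}$ can be as large as $GL$. The known condition can therefore be $d$ times more restrictive than the synchronous one. Without delays, bounds in terms of the global smoothness and a logarithm are known for least squares [14], while bounds for general convex losses involve the local constants [15], [16].

This leaves open how much of the loss is real, and whether it depends on the protocol beyond the staleness. We answer both questions for convex losses.

- We prove that dividing the synchronous step size by $O(\sqrt\rho\log(2d/\rho))$ is sufficient on every schedule. For TDMA we obtain a rate under heterogeneity and noise in which no local smoothness constant appears.
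- We prove that the factor $\log d$ is necessary on the TDMA schedules of [2].
- We prove that the whole expression is necessary, up to $\log^4(2\rho)$. Two protocols with equal staleness can thus have exponentially different prices. The delay-independent guarantee of [7] has no analogue for four different losses, even when they share a minimizer.
- We show that an intentional delay which roughly doubles the maximum staleness removes the logarithm.

The proofs use several classical ideas: the dyadic decomposition of Rademacher and Menshov, the logarithmic growth of triangular truncation [17], and the conformal map of gain-margin theory [18]. Convex conjugates were used for shuffled gradient methods in [15], and virtual iterates in [4], [9]. Paszkiewicz [19] and Kopecká and Müller [20] discovered that products of a few projections can move a vector far while hardly shortening it. Our Lemma 5 is a nearly optimal quantitative form of this phenomenon with logarithmically many projections. Its folding construction is in the spirit of [21].

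Section II describes the system, and Section III defines the price of staleness. Sections IV and V prove convergence and divergence, respectively. Section VI treats intentional delay, and Section VII concludes.

## II. System Model

A server communicates with $G$ *senders*. A sender is a single device or, as in [2], a TDMA group whose members download the same model. Sender $i$ has the loss $F_i$, and the global loss is

$$f(w)=\frac1G\sum_{i=1}^G F_i(w).$$

In round $k=0,1,\dots$, sender $i_k$ uploads a gradient computed at the model of round $\hat k\le k$. The server sets

$$w_{k+1}=w_k-\eta\big(\nabla F_{i_k}(w_{\hat k})+\xi_k\big),\tag{1}$$

where $\xi_k$ is the mini-batch noise. The *window* of this update is $I_k=\{\hat k,\dots,k-1\}$, and its staleness is $|I_k|$. A sender holds one pending update at a time, so

$$i_j\ne i_k\quad\text{for all } j\in I_k.\tag{2}$$

A sender may wait between an upload and its next download. The *schedule* $(i_k,\hat k)_{k\ge0}$ is fixed independently of the noise.

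For a sequence $(a_k)$ and a finite set $U$, we write $a(U)=\sum_{k\in U}a_k$. The symbol $\log$ has base two. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## III. Asynchronous Federated Learning Over a Shared Channel

Let $1\le\rho\le d$ be integers. A *$(d,\rho)$-schedule* is one in which every window has at most $d$ rounds and contains each sender at most $\rho$ times. The case $\rho=d$ restricts only the staleness.

A *TDMA schedule* has $i_k=(k\bmod G)+1$. By (2), its windows have at most $G-1$ rounds, so $\rho=1$. It has *constant staleness $d$* if $\hat k=\max\{k-d,0\}$. The basic algorithm of [2] has $d=G-1$. Its intentional delay lowers this value to the number $d^*$ of rounds needed for local computation.

Suppose that $f$ is $L$-smooth, and put

$$\Lambda=GL,\qquad \Phi=\sqrt\rho\,\log(2d/\rho).$$

Call $\eta$ *safe* for a class of schedules if the noise-free iterates of (1) are bounded on all those schedules, in every dimension, from every starting point, and for all convex losses with a common minimizer and an $L$-smooth average. Scaling the losses down is equivalent to reducing $\eta$, so the safe steps form an interval. Let $\eta^*$ be its supremum. Synchronous training, $w\leftarrow w-\eta\sum_i\nabla F_i(w)$, has $\eta^*=2/\Lambda$. We therefore call $1/(\Lambda\eta^*)$ the *price of staleness*. Our results are as follows.

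| Schedules | Price of staleness |
|---|---|
| TDMA with constant staleness $1\le d<G$ | $\Theta(\log 2d)$ |
| All $(d,\rho)$-schedules, with $G\ge C(d/\rho)\log 2\rho$ | between $c\,\Phi/\log^4(2\rho)$ and $27\Phi$ |
| Staleness at most $d$, with $G\ge C\log 2d$ | $\sqrt d$, up to logarithms |
| Four senders with arbitrary finite staleness | infinite |

Some condition on the local losses is needed. Two senders with $F_{1,2}(w)=\pm Mw^2/2$ have $f=0$, yet each pair of fresh updates multiplies $w$ by $1-\eta^2M^2$. We assume convexity in place of the uniform heterogeneity bound used in [2].

## IV. Convergence Analysis

**Assumption 1.** Each $F_i$ is convex and differentiable. The global loss $f$ is $L$-smooth and has a minimizer $w^*$.

**Assumption 2.** Given $\xi_0,\dots,\xi_{k-1}$, the noise $\xi_k$ has mean zero and second moment at most $\sigma^2$.

Let $x_k=w_k-w^*$ and $R=\|x_0\|$. We measure heterogeneity only at the optimum, by $\Gamma=\frac1G\sum_i\|\nabla F_i(w^*)\|$. Define

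$$D_i(v)=F_i(w^*+v)-F_i(w^*)-\langle\nabla F_i(w^*),v\rangle .$$

These functions are convex and nonnegative, and $\sum_iD_i(v)\le\Lambda\|v\|^2/2$. Let $D_i^*\ge0$ be the convex conjugate of $D_i$, and set

$$g_k=\nabla D_{i_k}(x_{\hat k}),\qquad m_k=D_{i_k}^*(g_k),\qquad \mathcal M=\sum_{k<K}m_k,\qquad \mathcal D=\sum_{k<K}D_{i_k}(x_{\hat k}).$$

Fenchel's equality gives $\langle g_k,x_{\hat k}\rangle=D_{i_k}(x_{\hat k})+m_k$. If $\sigma=\Gamma=0$, then $x_k=x_{\hat k}-\eta g(I_k)$, and expanding (1) yields

$$\|x_K\|^2=R^2-2\eta(\mathcal D+\mathcal M)+\eta^2\mathcal C,\qquad \mathcal C=\sum_{k<K}\Big(\|g_k\|^2+2\langle g_k,g(I_k)\rangle\Big).\tag{3}$$

Staleness enters (3) through the cross terms in $\mathcal C$. The argument in [2] bounds the squared norm of a sum of updates by the sum of their squared norms, which discards such terms, so we use none of its estimates. The next three lemmas bound $\mathcal C$ by a multiple of $\mathcal M$. The first holds even though the gradients are evaluated at unrelated points.

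**Lemma 1.** If each sender occurs at most $r$ times in a finite set $U$ of rounds, then $\|g(U)\|^2\le2r\Lambda\,m(U)$.

*Proof.* For every $v$, the Fenchel–Young inequality gives

$$\langle g(U),v\rangle\le m(U)+\sum_{k\in U}D_{i_k}(v)\le m(U)+\tfrac{r\Lambda}{2}\|v\|^2 .$$

Take $v=g(U)/(r\Lambda)$. ∎

**Lemma 2.** Let $I_k$, $k\in\mathcal K$, be finitely many integer intervals of length at most $d$. Let $a_k,b_j$ be vectors and $\alpha_k\ge0$. Suppose that $\|a(U)\|^2\le\alpha(U)$ whenever the intervals $I_k$, $k\in U$, have a common point. Then

$$\Big|\sum_{k\in\mathcal K}\langle a_k,b(I_k)\rangle\Big|\le\sqrt{2\alpha(\mathcal K)}\sum_{0\le l\le\log d}\Big(\sum_{Q\in\mathcal Q_l}\|b(Q)\|^2\Big)^{1/2},$$

where $\mathcal Q_l$ consists of the dyadic intervals of length $2^l$ that lie in some $I_k$.

*Proof.* Partition each $I_k$ into its maximal dyadic subintervals. There are at most two of each length. Let $U_Q$ be the set of $k$ whose partition uses $Q$. The sum on the left equals $\sum_l\sum_{Q\in\mathcal Q_l}\langle a(U_Q),b(Q)\rangle$. All intervals indexed by $U_Q$ contain $Q$, so $\sum_{Q\in\mathcal Q_l}\|a(U_Q)\|^2\le2\alpha(\mathcal K)$. Apply the Cauchy–Schwarz inequality for each $l$. ∎

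**Lemma 3.** On every $(d,\rho)$-schedule, $\mathcal C\le27\Lambda\Phi\mathcal M$.

*Proof.* If $k<k'$ and the windows $I_k,I_{k'}$ intersect, then $k\in I_{k'}$, so $i_k\ne i_{k'}$ by (2). By Lemma 1, the hypothesis of Lemma 2 therefore holds with $a_k=g_k$ and $\alpha_k=2\Lambda m_k$.

An interval in $\mathcal Q_l$ contains each sender at most $\min\{\rho,2^l\}$ times. These intervals are disjoint, so Lemma 1 gives $\sum_{Q\in\mathcal Q_l}\|g(Q)\|^2\le2\Lambda\min\{\rho,2^l\}\mathcal M$. Moreover,

$$\sum_{0\le l\le\log d}\sqrt{\min\{\rho,2^l\}}\le(2+\sqrt2)\sqrt\rho+\Phi\le(3+\sqrt2)\Phi .$$

Hence $\sum_k\langle g_k,g(I_k)\rangle\le2\sqrt2(3+\sqrt2)\Lambda\Phi\mathcal M\le12.5\,\Lambda\Phi\mathcal M$. Finally, $\sum_k\|g_k\|^2\le2\Lambda\mathcal M$ and $\Phi\ge1$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold with $\Gamma=0$. On every $(d,\rho)$-schedule, if $\eta\le1/(27\Lambda\Phi)$, then

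$$\mathbb E\|w_K-w^*\|^2+2\eta\sum_{k<K}\mathbb E\big[F_{i_k}(w_{\hat k})-F_{i_k}(w^*)\big]\le R^2+\eta^2\sigma^2K\big(1+8\eta\Lambda\log^2(2d)\big).$$

In particular, the price of staleness is at most $27\Phi$.

*Proof.* See Appendix A. ∎

TDMA gives all senders equal weight, so it also handles losses without a common minimizer.

**Theorem 2.** Let Assumptions 1 and 2 hold, and consider any TDMA schedule. Put $\ell=\log(2G)$, let $K$ be a multiple of $G$, and let $\bar w$ be the average of $w_0,w_G,\dots,w_{K-G}$. If $\eta\le1/(27\Lambda\ell)$, then

$$\mathbb Ef(\bar w)-f(w^*)\le C\Big(\frac{R^2}{\eta K}+\eta\sigma^2+\eta^2\Lambda(G\Gamma^2+\ell^2\sigma^2)\Big).\tag{4}$$

With the best such $\eta$, the error is

$$O\left(\frac{GLR^2\ell}{K}+\frac{\sigma R}{\sqrt K}+\frac{\big(GLR^4(G\Gamma^2+\ell^2\sigma^2)\big)^{1/3}}{K^{2/3}}\right).$$

*Proof.* See Appendix A. ∎

Up to the factor $\ell$, the first term is the rate of synchronous gradient descent with the same number of uploads. The staleness may vary from round to round, and it does not appear in the bound.

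**Remark 1.** The proof of Lemma 3 only uses the smoothness of the sums to which Lemma 1 is applied. Bounding their constants by $bL_{\max}$ and $2^lL_{\max}$ instead recovers steps of order $1/(L_{\max}\sqrt{bd})$, as in [5], [11].

**Remark 2.** The bound on the price also holds with local training. Let $\sigma=\Gamma=0$. Suppose that a sender starts from $y^0=x_{\hat k}$, takes $H$ steps $y^{h+1}=y^h-\eta'g^h$ with $g^h=\nabla D_i(y^h)$, and uploads the mean $g$ of the $g^h$. If $\eta'$ is at most the inverse smoothness constant of $F_i$, then

$$H\langle g,y^0\rangle\ge\sum_h\Big(\langle g^h,y^h\rangle-\tfrac{\eta'}2\|g^h\|^2\Big)\ge\sum_hD_i^*(g^h)\ge HD_i^*(g).$$

Thus (3) holds as an upper bound with $\mathcal D$ omitted, and Lemmas 1–3 are unchanged.

## V. Divergence Analysis

All examples in this section are convex quadratics minimized at the origin, with no noise. We begin with the schedules of [2].

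**Theorem 3.** Consider TDMA with constant staleness $d$, where $1\le d<G$. If $\eta\Lambda\ge200/\ln(d+2)$, then $\eta$ is not safe. This holds even for global losses that are multiples of $\|w\|^2$.

*Proof.* See Appendix B. ∎

For general schedules we use two kinds of senders. *Movers* upload fresh gradients. They carry the model a long way while barely reducing its distance to the minimizer. *Observers* hold an outdated gradient during this motion, and its upload then increases the distance.

We say that a linear contraction $W$ has *efficiency at least $\mathcal E$* if some $x$ satisfies

$$\|Wx-x\|=1,\qquad\|x\|^2-\|Wx\|^2\le1/\mathcal E.\tag{5}$$

**Lemma 4.** Let $W$ satisfy (5) on a Euclidean space $\mathcal H$. On $\mathcal H^n\oplus\mathbb R$, let $W_i$ act as $W$ on the $i$th summand and as the identity elsewhere. If $\gamma\mathcal E\ln^2(n+2)\ge640$, then there are vectors $a_1,\dots,a_n$ with $\sum_ia_ia_i^\top\preceq I$ such that

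$$V=W_n\cdots W_1-\gamma\sum_{i=1}^na_ia_i^\top W_{i-1}\cdots W_1$$

has $\|V\|>1$. If $n=1$ and $\|x\|\le2$, they can be chosen so that $\|V\|^2\ge1+c\gamma$.

*Proof.* Let $A_{ij}=1/(\pi(j-i+\frac12))$ for $1\le i,j\le n$. Up to a common unimodular factor, these entries are Fourier coefficients of the unimodular function $e^{\mathrm i\varphi/2}$ on $(0,2\pi)$. Hence $\|A\|\le1$. Also,

$$\kappa:=\frac1n\sum_{j\ge i}A_{ij}\ge\frac1{2\pi}\sum_{0\le l\le n/2}\frac1{l+1/2}\ge\frac{\ln(n+2)}{2\pi}.$$

Let $e_j$ be the copy of $Wx-x$ in the $j$th summand, and let $e_0$ be the unit vector of the last summand. These vectors are orthonormal. Put

$$y_1=(x,\dots,x,\omega),\qquad y_{i+1}=W_iy_i=y_i+e_i,\qquad a_i=-\tfrac12\sum_jA_{ij}e_j+\varepsilon_ie_0,$$

where $\varepsilon_i$ is chosen so that $\langle a_i,y_i\rangle=\kappa/4$. Each $\varepsilon_i$ tends to zero as $\omega\to\infty$, so $\sum_ia_ia_i^\top\preceq I$ for large $\omega$.

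Now $Vy_1=y_{n+1}-\frac{\gamma\kappa}4\sum_ia_i$, and $\sum_i\langle a_i,y_{n+1}\rangle=n\kappa/4-n\kappa/2$. Therefore

$$\|Vy_1\|^2-\|y_1\|^2\ge n\Big(\frac{\gamma\kappa^2}8-\frac1{\mathcal E}\Big)\ge\frac{n\gamma\ln^2(n+2)}{640}.$$

If $n=1$ and $\|x\|\le2$, then $\omega=6$ suffices and $\|y_1\|^2\le40$. ∎

By the Cauchy–Schwarz inequality, a product of $T$ orthogonal projections has efficiency at most $T$. Projecting onto $T$ slowly turning lines attains this order, but the sum of the corresponding losses has smoothness of order $T$. The next lemma nearly attains it with bounded total smoothness.

**Lemma 5.** For every integer $J\ge4$ there are $2J+2$ hyperplanes through the origin of $\mathbb R^{J+2}$ whose unit normals satisfy $\sum\nu\nu^\top\preceq6I$, and which have the following property. Some product $\Pi$ of $T=4(J+1)^52^J$ projections onto them, and some unit vector $x$, satisfy

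$$\|\Pi x-x\|\ge\tfrac12,\qquad1-\|\Pi x\|^2\le4(J+1)2^{-J}.$$

*Proof.* See Appendix C. ∎

**Theorem 4.** There is an absolute constant $C$ with the following property. If $G\ge C(d/\rho)\log(2\rho)$ and

$$\eta\Lambda\ge\frac{C\log^4(2\rho)}{\sqrt\rho\,\log(2d/\rho)},$$

then (1) diverges exponentially for some quadratic losses satisfying Assumption 1 with $\Gamma=0$, on some periodic $(d,\rho)$-schedule.

*Proof.* If $\eta\Lambda>2$, a single sender with Hessian $\Lambda$ causes divergence. Otherwise, rescale so that the Hessians may sum to $2I$ and the step size is $\gamma=\eta\Lambda/2\le1$.

*Movers.* We construct $O(\log2\rho)$ senders whose Hessians sum to at most $I$, and a sequence of at most $\rho$ fresh updates whose map $W$ has efficiency

$$\mathcal E\ge c\,\gamma\rho/\log^7(2\rho).\tag{6}$$

Give each hyperplane of Lemma 5 a sender with Hessian $\nu\nu^\top/6$. Then $q$ consecutive fresh updates of that sender form a contraction within $e^{-\gamma q/6}$ of the projection. With $q=\lceil CJ/\gamma\rceil$, we obtain $\|W-\Pi\|\le2^{-J}$ using at most $C_1J^62^J/\gamma$ uploads, for an absolute constant $C_1\ge1$. For the vector of Lemma 5,

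$$\|Wx-x\|\ge0.4,\qquad 1-\|Wx\|^2\le(4J+6)2^{-J}.$$

The largest $J\ge4$ with $C_1J^62^J\le\gamma\rho$ gives (6).

If there is no such $J$, then $\gamma\rho$ is bounded by an absolute constant. In that case, use $\rho$ updates of one sender with the scalar loss $w^2/2$. Then $W=(1-\gamma)^\rho$, whose efficiency is $(1-W)/(1+W)\ge c\gamma\rho$.

*Observers.* Let $n=\lfloor(d+1)/(\rho+1)\rfloor$. Then $n\ge1$ and $(n+2)^2\ge2d/\rho$. By (6),

$$\gamma\mathcal E\ln^2(n+2)\ge c\,\gamma^2\Phi^2/\log^7(2\rho)\ge640$$

when $C$ is large. Apply Lemma 4. Use a separate copy of the movers for each $W_i$, and give observer $i$ the loss $\langle a_i,w\rangle^2/2$. All Hessians together sum to at most $2I$. Any remaining senders receive the zero loss.

*Schedule.* In the first half of a period, for $i=1,\dots,n$, observer $i$ downloads and then the movers execute $W_i$. Afterwards all observers upload. This half applies the map $V$.

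In the second half, all observers download first. Then, for $i=n,\dots,1$, the movers of copy $i$ perform their updates in reverse order, which applies $W_i^\top$, and observer $i$ uploads. This half applies

$$W_1^\top\cdots W_n^\top-\gamma\sum_iW_1^\top\cdots W_{i-1}^\top a_ia_i^\top=V^\top .$$

Every window has at most $n\rho+n-1\le d$ rounds and contains each sender at most $\rho$ times. No update is pending at the end of a period. The period map $V^\top V$ has the eigenvalue $\|V\|^2>1$. ∎

These schedules use the freedom to wait before a download. For $\rho=d$, this freedom is not needed. Call a schedule *busy* if every sender, once it has started, downloads immediately after each of its uploads.

**Proposition 1.** Let $\gamma=\eta\Lambda/2\in(0,1]$. For some convex quadratic losses with a common minimizer and a $\Lambda$-smooth sum, the iterates are unbounded on a busy schedule with

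1. $O(\log(2/\gamma))$ senders and staleness $O(\gamma^{-2}\log^7(2/\gamma))$, and likewise with
2. four senders and finite maximum staleness.

*Proof.* See Appendix D. ∎

The square root of the maximum delay in the condition of [11] is therefore unavoidable, up to logarithms, for stability with heterogeneous losses.

A bound on the step size is also a bound on speed. Let every $F_i$ equal $\mu\|w\|^2/2$ with $\mu=1/(4\eta K)$, which is admissible once $K\ge1/(4\eta L)$. On any schedule,

$$\|w_k-w_0\|\le\big((1+\eta\mu)^k-1\big)R\le0.29R\qquad(k\le K).$$

Every average of these iterates has error at least $R^2/(16\eta K)$. By Theorem 3, the first term of Theorem 2, including its logarithm, is thus optimal for the basic algorithm of [2] among all safe step sizes.

## VI. Intentional Delay

By Theorems 1 and 3, lowering a constant staleness from $G-1$ to $d^*$ enlarges the safe step by a factor of order $\log(2G)/\log(2d^*)$. The remaining logarithm arises because the pending updates were computed from many different models. It disappears when the downloads are aligned.

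**Proposition 2.** Let $1\le d^*\le G/2$, and split the rounds into blocks $B_t=\{td^*,\dots,(t+1)d^*-1\}$. Consider the TDMA schedule with $\hat k=\max\{t-1,0\}\,d^*$ for $k\in B_t$. After the first block, its staleness lies between $d^*$ and $2d^*-1$. Every $\eta\le1/(3\Lambda)$ is safe for it.

*Proof.* The window of $k\in B_t$ consists of $B_{t-1}$ and the rounds of $B_t$ before $k$, where $B_{-1}=\emptyset$. Truncate the last block at $K$. By Lemma 1,

$$\mathcal C=\sum_t\Big(\|g(B_t)\|^2+2\langle g(B_t),g(B_{t-1})\rangle\Big)\le3\sum_t\|g(B_t)\|^2\le6\Lambda\mathcal M .$$

Now (3) gives $\|x_K\|\le R$. ∎

This policy leaves each sender at least $d^*$ rounds for computation, so it does not lengthen any round. For large $d^*$, it admits a larger safe step than the policy of minimum staleness.

## VII. Conclusion

For heterogeneous convex losses, the price of outdated updates depends on the fairness of the access protocol as well as on the staleness. It equals $\sqrt\rho\log(2d/\rho)$ up to a polylogarithm of $\rho$. In particular, it is logarithmic under TDMA and nearly $\sqrt d$ without a fairness rule. We have not closed the gap of $\log^4(2\rho)$. We have also not determined how fast the price grows with $d$ when the number of senders is fixed, although Proposition 1 shows that it is unbounded.

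## Appendix A: Proofs of Theorems 1 and 2

Let $p_k=\sum_{j<k}\nabla F_{i_j}(w^*)$ and $u_k=x_k+\eta p_k$. Then

$$u_{k+1}=u_k-\eta(g_k+\xi_k),\qquad u_k=x_{\hat k}+\eta p_{\hat k}-\eta g(I_k)-\eta\xi(I_k).$$

Both $u_k$ and $g_k$ are determined by $\xi_0,\dots,\xi_{k-1}$. Expanding $\|u_{k+1}\|^2$ and summing gives

$$\mathbb E\|u_K\|^2\le R^2+\eta^2\sigma^2K+\mathbb E\Big[-2\eta(\mathcal D+\mathcal M)+\eta^2\mathcal C+2\eta^2\sum_{k<K}\langle g_k,\xi(I_k)-p_{\hat k}\rangle\Big].$$

By Lemma 3, $\eta^2\mathcal C\le\eta\mathcal M$. For the noise term, apply Lemma 2 with $a=g$ and $b=\xi$. Since $\mathbb E\sum_{Q\in\mathcal Q_l}\|\xi(Q)\|^2\le\sigma^2K$ for each $l$,

$$2\eta^2\,\mathbb E\sum_k\langle g_k,\xi(I_k)\rangle\le4\eta^2\sigma\log(2d)\sqrt{\Lambda K\,\mathbb E\mathcal M}\le\frac\eta2\mathbb E\mathcal M+8\eta^3\Lambda\sigma^2K\log^2(2d).$$

Consequently,

$$\mathbb E\Big[\|u_K\|^2+2\eta\mathcal D+\frac\eta2\mathcal M\Big]\le R^2+\eta^2\sigma^2K\big(1+8\eta\Lambda\log^2(2d)\big)-2\eta^2\,\mathbb E\sum_{k<K}\langle g_k,p_{\hat k}\rangle.\tag{A.1}$$

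If $\Gamma=0$, then every $p_k$ vanishes, and Theorem 1 follows.

For Theorem 2, use (A.1) with $d=G$ and $\rho=1$. Let frame $t$ consist of the rounds $tG,\dots,(t+1)G-1$. Let $\mathcal D_t$ and $\mathcal M_t$ be its contributions to $\mathcal D$ and $\mathcal M$, with $\mathcal M_{-1}=0$.

Since $\sum_i\nabla F_i(w^*)=0$, we have $p_r=\sum_{i\le r\bmod G}\nabla F_i(w^*)$. Exchanging the sums over $k$ and $i$ and applying Lemma 1 gives

$$\Big|\sum_{k\in\text{frame }t}\langle g_k,p_{\hat k}\rangle\Big|\le G\Gamma\sqrt{2\Lambda\mathcal M_t}.\tag{A.2}$$

The last term of (A.1) is therefore at most $\frac\eta4\mathbb E\mathcal M+8\eta^3\Lambda G\Gamma^2K$. Hence $\mathbb E(\mathcal D+\mathcal M)/K$ is bounded by the right side of (4).

It remains to pass to a common model. Fix a frame $t$ and put

$$h_i=\nabla D_i(x_{tG}),\qquad Z_t=\sum_iD_i(x_{tG})=G\big(f(w_{tG})-f(w^*)\big).$$

For any set $U$ of senders, $\sum_{i\in U}D_i$ is convex and nonnegative. It is also $\Lambda$-smooth, because the full sum is $\Lambda$-smooth and the omitted terms are convex. Thus

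$$\|h(U)\|^2\le2\Lambda\sum_{i\in U}D_i(x_{tG}).\tag{A.3}$$

By convexity and $p_{tG}=0$,

$$Z_t\le\mathcal D_t+\sum_{k\in\text{frame }t}\langle h_{i_k},\,u_{tG}-u_{\hat k}+\eta p_{\hat k}\rangle .$$

The difference $u_{tG}-u_{\hat k}$ is $\pm\eta$ times the sum of $g_j+\xi_j$ over an interval. This interval lies in frame $t-1$ if $\hat k<tG$, and in frame $t$ otherwise. Apply Lemma 2 to the two cases separately, using (A.3) and Lemma 1. Treat the terms with $p_{\hat k}$ as in (A.2). This gives $Z_t\le\mathcal D_t+\eta\sqrt{\Lambda Z_t}\,Y_t$, where

$$Y_t=C\Big(\ell\sqrt{\Lambda(\mathcal M_{t-1}+\mathcal M_t)}+\sum_{0\le l\le\log G}\Big(\sum_Q\|\xi(Q)\|^2\Big)^{1/2}+G\Gamma\Big)$$

and $Q$ ranges over the dyadic intervals of length $2^l$ within the two frames. It follows that

$$Z_t\le2\mathcal D_t+\eta^2\Lambda Y_t^2,\qquad\mathbb EY_t^2\le C\big(\ell^2\Lambda\,\mathbb E(\mathcal M_{t-1}+\mathcal M_t)+\ell^2G\sigma^2+G^2\Gamma^2\big).$$

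Sum over the $K/G$ frames, use $\eta\Lambda\ell\le1$, and divide by $K$. Jensen's inequality gives (4). The final rate follows by taking $\eta$ to be the smallest of

$$\frac1{27\Lambda\ell},\qquad \frac{R}{\sigma\sqrt K},\qquad \Big(\frac{R^2}{K\Lambda(G\Gamma^2+\ell^2\sigma^2)}\Big)^{1/3}.\qquad∎$$

## Appendix B: Proof of Theorem 3

Let $\zeta=e^{2\pi\mathrm i/G}$, $\psi(z)=z^{d+1}/(1-z)$ and $r=e^{-1/(d+1)}$. For $0\le j<G$,

$$|\psi(r\zeta^{-j})|\ge\frac{e^{-1}}{(d+1)^{-1}+2\pi j/G}.$$

Comparison with an integral shows that the mean of these numbers is at least $\ln(d+2)/(2\pi e)$. Any finite family of complex numbers has a subfamily whose sum has modulus at least $1/\pi$ times the sum of all the moduli, as one sees by averaging over half-planes. Hence there is a set $\mathcal J\subseteq\{0,\dots,G-1\}$ such that

$$\Psi(z)=\frac1G\sum_{j\in\mathcal J}\psi(z\zeta^{-j})\quad\text{satisfies}\quad|\Psi(r)|\ge\frac{\ln(d+2)}{2\pi^2e}.\tag{B.1}$$

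Regard $\mathbb C^{\mathcal J}$ as a real Euclidean space. For $t\in(0,1]$, let $v_k=\sqrt{tL}\,(\zeta^{jk})_{j\in\mathcal J}$, and give the sender of round $k$ the loss $|v_k^*w|^2/2$. This is consistent because $v_{k+G}=v_k$. By orthogonality of the characters, $f(w)=tL\|w\|^2/2$.

Start at the coordinate vector of some $j_0\in\mathcal J$, and put $s_k=v_k^*w_{\hat k}$. Then $w_{\hat k}=w_0-\eta\sum_{j<k-d}v_js_j$, so

$$s_k=\sqrt{tL}\,\zeta^{-j_0k}-\eta\sum_{l=d+1}^k(v_l^*v_0)\,s_{k-l}.$$

Suppose that the iterates are bounded for every $t\in(0,1]$. Taking generating functions gives, for $|z|<1$,

$$\big(1+t\eta\Lambda\Psi(z)\big)\sum_{k\ge0}s_kz^k=\frac{\sqrt{tL}}{1-z\zeta^{-j_0}}\ne0 .$$

Thus $\eta\Lambda\Psi$ maps the unit disk into $\mathbb C\setminus(-\infty,-1]$. This domain is the conformal image of the disk under $\phi(u)=4u/(1-u)^2$. The function $\phi^{-1}(\eta\Lambda\Psi)$ maps the disk into itself and vanishes to order at least $d+1$ at zero. By the Schwarz lemma, its modulus at $r$ is at most $r^{d+1}=e^{-1}$. Therefore

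$$\eta\Lambda|\Psi(r)|\le\frac{4e^{-1}}{(1-e^{-1})^2}<3.7 .$$

With (B.1), this gives $\eta\Lambda\ln(d+2)<200$, a contradiction. ∎

## Appendix C: Proof of Lemma 5

*Hyperplanes.* Write a point as $X=(y,z_0,\dots,z_J)$. Take the kernels of the $2J$ *link* forms and the two *anchor* forms

$$z_j\pm(z_{j-1}-2^{-j}y)\quad(1\le j\le J),\qquad z_J,\qquad z_J-2^{-J}y .$$

Each form has norm between $1$ and $3/2$. The sum of their squares is at most

$$\sum_{j=1}^J\big(2z_j^2+4z_{j-1}^2+4^{1-j}y^2\big)+3z_J^2+2\cdot4^{-J}y^2\le6\|X\|^2 .$$

Hence the unit normals satisfy $\sum\nu\nu^\top\preceq6I$.

*A chain of lines.* For $t\in[0,1]$, define

$$z_0(t)=t,\qquad z_j(t)=|z_{j-1}(t)-2^{-j}|,\qquad P(t)=(1,z_0(t),\dots,z_J(t)).$$

By induction, $z_j$ has slope $\pm1$ on each dyadic interval of length $2^{-j}$, and it takes the values $0$ and $2^{-j}$ at the two ends. For $0\le m\le2^J$, let $P_m=P(m2^{-J})$, and let $\mathcal L_m$ be the line spanned by $P_m$. Then

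$$\|P_m\|\ge1,\qquad\|P_m-P_{m-1}\|\le s:=2^{-J}\sqrt{J+1}.$$

At $P_m$, one link form for each $j$ and one anchor form vanish. Call these $J+1$ forms *active*. On the $z$ coordinates they form a bidiagonal matrix whose inverse has entries in $\{0,\pm1\}$, and hence norm at most $J+1$. Applying this to $X-yP_m$ gives

$$\operatorname{dist}(X,\mathcal L_m)^2\le(J+1)^2\sum_{\text{active }a}a(X)^2.\tag{C.1}$$

*One phase.* A *sweep* projects once onto each active hyperplane. Let $\Sigma$ be the sum of its squared step lengths. Every active hyperplane contains $\mathcal L_m$, so the sweep lowers both $\|X\|^2$ and $\operatorname{dist}(X,\mathcal L_m)^2$ by exactly $\Sigma$.

The starting point of the sweep is within $\sqrt{(J+1)\Sigma}$ of each active hyperplane. By (C.1), its squared distance to $\mathcal L_m$ is at most $\frac94(J+1)^4\Sigma$. Thus $4(J+1)^4$ sweeps multiply the squared distance by at most $e^{-16/9}<1/4$. These sweeps form phase $m$.

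*The product.* Let $\Pi$ consist of the phases $1,\dots,2^J$, and let $x=P_0/\|P_0\|$. All iterates have norm at most one, so

$$\operatorname{dist}(X,\mathcal L_m)\le\operatorname{dist}(X,\mathcal L_{m-1})+s .$$

By induction, the distance to $\mathcal L_m$ is at most $2s$ before phase $m$ and at most $s$ after it. Each phase therefore lowers the squared norm by at most $4s^2$. This gives $1-\|\Pi x\|^2\le4(J+1)2^{-J}$.

Finally, $P(1)-P(0)$ is a unit vector orthogonal to $P(0)$, and $\|P(1)\|^2\le7/3$. The distance from $x$ to the last line is therefore at least $\sqrt{3/7}$. For $J\ge4$, we conclude that $\|\Pi x-x\|\ge\sqrt{3/7}-s\ge1/2$. ∎

## Appendix D: Proof of Proposition 1

Normalize as in Theorem 4. In both parts we start from a product $\Pi$ of $T$ orthogonal projections with efficiency at least $640/\gamma$.

For part 1, use Lemma 5 with the smallest adequate $J$. Then $J=O(\log(2/\gamma))$ and $T=O(\gamma^{-1}\log^6(2/\gamma))$, and the vector in (5) has norm at most two.

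For part 2, we use the theorem of Kopecká and Müller [20]. It states that there are three closed subspaces of a Hilbert space, a starting vector, and a sequence of orthogonal projections onto these subspaces whose iterates do not converge in norm. The norms of the iterates are monotone and so converge. Hence finite segments of the sequence have arbitrarily large efficiency. Replace each subspace by the span of those iterates of the segment that lie in it. This leaves the segment unchanged and makes the space finite-dimensional.

*Senders.* For each projection $P$ that occurs in $\Pi$, create a mover with Hessian $(I-P)/6$. Apply Lemma 4 with $W=\Pi$ and $n=1$, and add the resulting observer. The Hessians sum to at most $2I$. The symmetric matrix $V^\top V$ has top eigenvalue $\lambda_1>1$, and $\lambda_1\ge1+c\gamma$ in part 1.

*Schedule.* Use the two half-periods of Theorem 4. With $n=1$, the observer is already busy. Replace each projection by a *run* of its mover. In a run, the mover uploads its pending update, if it has one, and then makes $q$ fresh updates, downloading after every upload. Its first download takes place at its first run. This schedule is busy, and its staleness is $O(Tq)$.

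Let $\delta=(1-\gamma/6)^q$. The $q$ fresh updates approximate the projection within $\delta$. They leave a pending update whose norm is at most $\delta$ times that of their starting point.

Take as the state the model together with the movers' pending updates, the latter multiplied by $\delta^{-1/2}$. On this state, a run differs by $O(\sqrt\delta)$ from the contraction that projects the model and erases that mover's pending update. If $T\sqrt\delta\le1$, one period is therefore a linear map within $\varepsilon=CT\sqrt\delta$ of $A=V^\top V\oplus0$.

*Growth.* Let $D$ be the dimension of the model. Choose $\lambda\in(1,\lambda_1)$ at distance at least $\beta=(\lambda_1-1)/(2D)$ from the spectrum of $A$. Choose $q$ so that $\varepsilon<\beta/2$. In part 1, $q=O(\gamma^{-1}\log(2/\gamma))$ suffices, which gives the stated staleness.

Start at a top eigenvector of $A$, which has no pending updates. The states after successive periods satisfy $s_{p+1}=As_p+e_p$ with $\|e_p\|\le\varepsilon\|s_p\|$. Suppose that $B=\sup_p\lambda^{-p}\|s_p\|$ is finite. The components of $s_p$ on the eigenvalues below and above $\lambda$ are then

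$$s_p^-=\sum_{j<p}A^{p-1-j}e_j^-,\qquad s_p^+=-\sum_{j\ge p}A^{p-1-j}e_j^+ .$$

Each has norm at most $\varepsilon B\lambda^p/\beta$. Thus $B\le2\varepsilon B/\beta<B$, a contradiction. The states are therefore unbounded. Pending updates are fixed linear functions of earlier models, so the models are unbounded as well. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] J. Song and J.-P. Hong, "Asynchronous federated learning using outdated local updates over TDMA channel," arXiv:2411.13861, 2024.

[3] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," ALT, 2020.

[4] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *J. Mach. Learn. Res.*, 2020.

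[5] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," NeurIPS, 2022.

[6] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," NeurIPS, 2022.

[7] "Delay-independent constant stepsizes suffice for pure asynchronous SGD," arXiv:2612.47628.

[8] F. Niu, B. Recht, C. Ré, and S. J. Wright, "Hogwild!: A lock-free approach to parallelizing stochastic gradient descent," NeurIPS, 2011.

[9] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

[10] A. Nedić, D. P. Bertsekas, and V. S. Borkar, "Distributed asynchronous incremental subgradient methods," *Studies in Computational Mathematics*, vol. 8, 2001.

[11] R. Islamov, M. Safaryan, and D. Alistarh, "AsGrad: A sharp unified analysis of asynchronous-SGD algorithms," AISTATS, 2024.

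[12] A. Maranjyan, "First provably optimal asynchronous SGD for homogeneous and heterogeneous data," arXiv:2601.02523, 2026.

[13] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[14] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, vol. 478, 2015.

[15] X. Cai, C. Y. Lin, and J. Diakonikolas, "Tighter convergence bounds for shuffled SGD via primal-dual perspective," NeurIPS, 2024.

[16] Z. Liu and Z. Zhou, "On the last-iterate convergence of shuffling gradient methods," ICML, 2024.

[17] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[18] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

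[19] A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354, 2012.

[20] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, 2014.

[21] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.
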